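\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Heterogeneous rates and the detection boundary for population size:\\
how one drift parameter moves the worst case\\ from $N^{2/3}$ to $N/\log\log N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first $m$ failures are observed in a population of $N$ units with exponential lifetimes, and the population is to be told apart from an inexhaustible source. For units with a common rate, Berchenko showed that this takes order $N^{2/3}$ failures, and order $N^{4/5}$ when log testing effort has an unknown linear drift in the failure index. We determine how much of these guarantees survives when the rates are drawn independently from an unknown distribution $F$.

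Without drift nothing is lost, because the homogeneous population is least favourable. With drift almost everything is lost. Over distributions with at most $K$ atoms, $K$ fixed, the worst-case boundary is $N^{4K/(4K+1)}$. Over all $F$, allowed to depend on $N$, it is exactly $N/\log\log N$. Thus no exponent below one is valid for every population, although a vanishing fraction of the population always suffices.

We also find the sharp transition. If $m\log\log N/N\to s\in(0,\infty)$, the maximin power converges to the Neyman--Pearson power for testing independent $\mathcal N(0,1)$ variables against independent $\mathcal N(0,1+s^2/z_k^2)$ variables, for explicit constants $z_k$. The asymptotically least favourable populations come from Gauss--Laguerre quadrature. They are detected through excess variance, with no usable shift in mean.
\end{abstract}

\section{Introduction}

Two sources of uncertainty may each be harmless or moderately costly, and yet be very costly together. This happens when a nuisance parameter absorbs the leading term of a signal and the alternative has enough freedom to cancel the terms that follow. In this paper we compute the joint cost exactly for a problem of population-size detection.

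In the Jelinski--Moranda (JM) model \citep{jelinski1972}, a system holds $N$ faults with a common failure rate, and each fault is removed when it first appears. One observes the first $m$ inter-failure times $X_0,\ldots,X_{m-1}$. Berchenko \citep{berchenko2026} asked how large $m$ must be before these can be distinguished from the output of an inexhaustible source, and found the scale $N^{2/3}$. If testing effort may drift, the inexhaustible source becomes
\begin{equation}
 X_j\sim\Exp\{e^{\eta+\gamma j/m}\}\quad\text{independently},\qquad j=0,\ldots,m-1,
\label{eq:null}
\end{equation}
with $\eta$ and $\gamma$ unknown. The drift absorbs the slope of $\log(1-j/N)$, detection rests on the curvature, and the scale rises to $N^{4/5}$. In both cases a one-sided Gaussian shift experiment appears at the critical scale.

The least plausible assumption here is that all faults have the same rate. Suppose, for instance, that about $2.9\%$ of them are about $5.8$ times as active as the others. With the exact values given in Section~\ref{sec:motivation}, the curvature vanishes, the cubic term vanishes too, and no test has power beyond its level until $m$ is of order $N^{8/9}$. How far can such cancellation go? Is there any sparse regime, $m/N\to0$, in which every finite population can be distinguished from \eqref{eq:null}?

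We show that there is, but only just. The worst-case detection boundaries are as follows; the first column is from \citep{berchenko2026}.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
 & common rate & at most $K$ rates ($K$ fixed) & arbitrary iid rates\\
\midrule
unknown level & $N^{2/3}$ & $N^{2/3}$ & $N^{2/3}$\\
unknown level and drift & $N^{4/5}$ & $N^{4K/(4K+1)}$ & $N/\log\log N$\\
\bottomrule
\end{tabular}
\end{center}
The last entry comes from two opposing constraints. To pass for \eqref{eq:null}, a population must produce a log failure rate that is linear in the index to accuracy $m^{-1/2}$. Let $\kappa$ be the total fall of this log rate over the experiment. We prove that such accuracy requires at least about $(m/\kappa)\log\log m$ units, so a population of limited size needs a large $\kappa$. But a fall caused by the removal of randomly chosen units is itself random. It carries a random walk of size $\kappa m^{-1/2}$, which is visible once $\kappa$ is large. Concealment therefore ends when $m\log\log N/N$ is of order one.

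Heterogeneous rates have a long history in software reliability \citep{littlewood1981,miller1986}. Miller \citep{miller1986} showed that the logarithmic Poisson process of Musa and Okumoto \citep{musa1984} is a limit of such models, and stressed how hard they are to tell apart from one realization. Model \eqref{eq:null} is Moranda's geometric model \citep{moranda1979}, whose mean curve is well known to be nearly logarithmic. These observations motivate our construction, but they give no detection rate. The closest results on rates are those of \citep{berchenko2026} and the Gaussian and Poisson transitions found by Huynh \citep{huynh2026} for time-to-detection surveys. Both sets of rates concern homogeneous units. We know of no earlier boundary that is uniform over the rate distribution in the presence of drift.

Several of our tools are established elsewhere. Moment and quadrature bounds for a number of classes go back to Harris \citep{harris1959}; see also \citep{chao1984,mao2007,daley2016}, and \citep{wuyang2019} for the use of Chebyshev polynomials. Gauss quadrature is a standard source of nearly indistinguishable mixtures \citep{wuyang2020}, and is used for a detection boundary in \citep{gusmao2026}. Our limiting Gaussian problem is the one that arises in testing a linear trend against a small random-walk component \citep{nyblom1986,nabeya1988,kpss1992}.

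The paper contributes three things. First, it constructs finite populations that imitate the drift model, which limits any extension of the $N^{4/5}$ law to unequal rates. Second, it proves that these populations are asymptotically least favourable. The main step is a rigidity statement that needs no moment, support or smoothness assumption on the rates. Third, it identifies the limit of the maximin power throughout the critical window, including the constant in the scale.

Section~\ref{sec:motivation} sets up the problem and works out the two-class example. Section~\ref{sec:level} treats the case without drift, and Section~\ref{sec:main} states the main theorems. Sections~\ref{sec:construction} and~\ref{sec:rigidity} give the construction and its converse. Section~\ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{A motivating calculation: two classes of faults}
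\label{sec:motivation}

\subsection{The model and the criterion}

Let the $N$ units have rates drawn independently from a probability distribution $F$ on $(0,\infty)$, and conditionally independent exponential lifetimes. The lifetimes are then iid with distribution function
\[
 G_F(t)=\int(1-e^{-wt})\,F(dw).
\]
Let $T_1<\cdots<T_N$ be the ordered lifetimes, and put $T_0=0$ and $t_j=j/m$, where $m\le N$. We observe
\begin{equation}
 X_j=e^{-\eta-\gamma t_j}(T_{j+1}-T_j),\qquad j=0,\ldots,m-1.
\label{eq:alt}
\end{equation}
Write $\Pp^{N,F}_{\eta,\gamma}$ for the law of \eqref{eq:alt} and $\Pp^\infty_{\eta,\gamma}$ for the law of the \emph{limiting model} \eqref{eq:null}. When $F$ is a point mass, \eqref{eq:alt} is the effort-drift model of \citep[Section~4.1]{berchenko2026}.

\begin{definition}[Maximin power]
Fix $\alpha\in(0,1)$. For a class $\mathcal F$ of rate distributions, let
\[
 \pi_{m,N}(\mathcal F)=\sup_\varphi\ \inf_{F\in\mathcal F,\ \eta,\gamma\in\R}\Ee^{N,F}_{\eta,\gamma}\varphi ,
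\]
where the supremum is over tests with $\Ee^\infty_{\eta,\gamma}\varphi\le\alpha$ for all $\eta,\gamma$. We write $\mathcal F_K$ for the distributions supported on at most $K$ points and $\mathcal F_\infty$ for all distributions on $(0,\infty)$.
\end{definition}

Clearly $\pi_{m,N}\ge\alpha$. Also $\pi_{m,N}$ is nondecreasing in $m$, because discarding the last observations only reparametrizes $\gamma$. We call a test \emph{invariant} if it is unchanged by the maps $X_j\mapsto e^{a+bt_j}X_j$.

\subsection{Where the curvature goes}

Let $F$ have finite support and mean $\mu$, and let $V$ have the size-biased law $wF(dw)/\mu$, so that $G_F'(t)=\mu\,\Ee e^{-Vt}$. At the time by which a fraction $x$ of the population is expected to have failed, the mean failure intensity has changed on the log scale by
\begin{equation}
 \log\frac{G_F'\{G_F^{-1}(x)\}}{\mu}
 =-\frac{\Ee V}{\mu}\,x+\frac{\Ee V^2-2(\Ee V)^2}{2\mu^2}\,x^2+O(x^3).
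\label{eq:profile}
\end{equation}
For a point mass this is $\log(1-x)$. The slope in \eqref{eq:profile} is never smaller than one in absolute value. The curvature, however, vanishes when the first two moments of $V$ are those of an exponential law.

If $V$ were exactly $\Exp(1)$, then $G_F'$ would be proportional to $1/(1+t)$ and \eqref{eq:profile} would be exactly linear. This requires $F(dw)\propto e^{-w}dw/w$, which has infinite mass. A finite population can only match finitely many moments. For example, the rates $2-\sqrt2$ and $2+\sqrt2$, taken with probabilities $(3+2\sqrt2)/6$ and $(3-2\sqrt2)/6$, give $\Ee V^k=k!$ for $k\le3$. The first nonlinear term is then quartic, and $m(m/N)^8\asymp1$ suggests the scale $N^{8/9}$.

This calculation concerns only the mean curve, whereas the observations \eqref{eq:alt} are dependent. We shall see that the dependence is negligible in this example, and that it decides the boundary when the number of classes is unrestricted.

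\section{Heterogeneity alone: the common-level case}
\label{sec:level}

In this section $\gamma=0$ is known under both hypotheses. The locally optimal test of \citep{berchenko2026} rejects for large values of $W_m=\sum_jjX_j/\sum_jX_j$. The next statement is an instance of a classical monotonicity argument for spacings \citep{bickel1969}.

\begin{proposition}[The homogeneous population is least favourable]
\label{prop:level}
For all $2\le m\le N$ and all $F$, the statistic $W_m$ is stochastically at least as large under $\Pp^{N,F}_{\eta,0}$ as under the JM model with the same $N$.
\end{proposition}

\begin{proof}
The Laplace transform $1-G_F$ is log-convex, so $-\log(1-G_F)$ has a convex increasing inverse. This inverse carries ordered $\Exp(1)$ lifetimes to the $T_j$, and so multiplies their gaps by factors that are nondecreasing in $j$. Now $W_m$ is the mean of the distribution on $\{0,\ldots,m-1\}$ with weights proportional to the gaps. Reweighting by a nondecreasing function cannot lower a mean.
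\end{proof}

The JM power envelope of \citep{berchenko2026} is therefore attained uniformly over $F$, and the worst-case boundary remains $N^{2/3}$. For lower bounds we shall use the following comparison.

\begin{lemma}[Poisson comparison]
\label{lem:window}
Let $\lambda$ be a positive intensity on $(0,\infty)$ with infinite integral. Suppose that $\int_0^\tau\lambda=2m$ and $|NG_F'/\lambda-1|\le\delta$ on $(0,\tau]$. Then the total variation distance between $(T_1,\ldots,T_m)$ and the first $m$ points of a Poisson process with intensity $\lambda$ is at most
\begin{equation}
 \frac{2m(1+\delta)}N+\delta\sqrt{2m}+\frac2m .
\label{eq:window}
\end{equation}
\end{lemma}

\begin{proof}
Restrict all processes to $(0,\tau]$. Given their number, the lifetimes in this window have the same law as the points of a Poisson process with intensity $NG_F'$. The two counts are $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ with $p=G_F(\tau)\le2m(1+\delta)/N$, and their distance is at most $p$ \citep{barbour1984}. The Poisson processes with intensities $NG_F'$ and $\lambda$ have Hellinger affinity
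\[
 A=\exp\Bigl\{-\tfrac12\int_0^\tau\bigl(\sqrt{NG_F'}-\sqrt\lambda\bigr)^2\Bigr\}\ge e^{-m\delta^2},
\]
so their distance is at most $\sqrt{1-A^2}\le\delta\sqrt{2m}$. Finally, by Chebyshev's inequality, the process with intensity $\lambda$ has fewer than $m$ points in the window with probability at most $2/m$.
\end{proof}

\begin{remark}[Heavy tails]
A footnote in \citep{berchenko2026} conjectures a fractional boundary for heavy-tailed $F$. The lemma confirms this, without drift, for a fixed $F$ with $F(w,\infty)\sim Cw^{-1-r}$, $0<r<1$. The Abelian theorem for the size-biased law \citep[Corollary~8.1.7]{bgt1987} gives $\mu-G_F'(t)\sim ct^r$ as $t\downarrow0$, with $c>0$. Taking $\lambda=N\mu$ gives $\delta=O\{(m/N)^r\}$, and hence merging when $m\to\infty$ and $m=o(N^{2r/(2r+1)})$.

Conversely, given $T_m$, the number of $T_j\le T_m/2$ is binomial with $m-1$ trials. Its success probability is $1/2$ in the limiting model. In the finite model with $m/N\to0$ it is $1/2+c'T_m^r\{1+o_\Pp(1)\}$, where $c'>0$ and $N\mu T_m/m\to1$ in probability. This count separates the models when $m/N^{2r/(2r+1)}\to\infty$.
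\end{remark}

\section{Heterogeneity with an unknown drift}
\label{sec:main}

\subsection{A Gaussian variance experiment}

Let $z_1<z_2<\cdots$ be the positive roots of
\begin{equation}
 \sin(z/2)\,\{\sin(z/2)-(z/2)\cos(z/2)\}=0 .
\label{eq:roots}
\end{equation}
Thus $z_1=2\pi$, $z_2\approx8.99$, $z_3=4\pi$, and $\sum_kz_k^{-2}<\infty$. The following eigenvalue calculation is known from trend testing \citep{nyblom1986,nabeya1988}.

\begin{lemma}[Residual basis]
\label{lem:basis}
The orthogonal complement of $\{1,u\}$ in $L^2(0,1)$ has an orthonormal basis of smooth functions $\psi_k$ whose primitives $\Psi_k(u)=\int_0^u\psi_k$ satisfy
\[
 \Psi_k(1)=\int_0^1\Psi_k=0,\qquad \int_0^1\Psi_k\Psi_l=z_k^{-2}\,\mathbf 1\{k=l\}.
\]
\end{lemma}

\begin{proof}
The first two identities restate orthogonality to $1$ and $u$. On the complement, the form $\psi\mapsto\int\Psi^2$ is compact and positive definite, so it has an orthonormal eigenbasis. The equation for eigenvalue $z^{-2}$ says that $\Psi''+z^2\Psi$ is constant, that is, $\psi=c_1\cos\{z(u-\frac12)\}+c_2\sin\{z(u-\frac12)\}$. The two orthogonality constraints say that $c_1$ times the first factor in \eqref{eq:roots} and $c_2$ times the second both vanish. The factors have no common positive root.
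\end{proof}

For $0<s<\infty$, consider independent $Z_1,Z_2,\ldots$ and the testing problem
\begin{equation}
 Z_k\sim\mathcal N(0,1)\qquad\text{against}\qquad Z_k\sim\mathcal N(0,1+s^2/z_k^2).
\label{eq:limitexp}
\end{equation}
The Neyman--Pearson test rejects for large $\sum_k\omega_kZ_k^2$, where $\omega_k=s^2/(s^2+z_k^2)$. With $\zeta_k$ independent standard normal, its power is
\begin{equation}
 \beta_\alpha(s)=\Pp\Bigl\{\sum_k\frac{s^2}{z_k^2}\zeta_k^2>c\Bigr\},
 \qquad\text{where}\qquad
 \Pp\Bigl\{\sum_k\omega_k\zeta_k^2>c\Bigr\}=\alpha .
\label{eq:beta}
\end{equation}
The two laws in \eqref{eq:limitexp} are distinct and equivalent, so $\alpha<\beta_\alpha(s)<1$. Set $\beta_\alpha(0)=\alpha$ and $\beta_\alpha(\infty)=1$.

Let $\beta_{\alpha,n}(s)$ be defined by \eqref{eq:beta} with both sums restricted to $k\le n$. The full sums have continuous laws with support $[0,\infty)$, and hence $\beta_{\alpha,n}(s)\to\beta_\alpha(s)$.

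\subsection{Main theorems}

\begin{theorem}[Arbitrary rate distributions]
\label{thm:main}
Let $m,N\to\infty$ with $m\le N$ and
\[
 \frac{m\log\log N}{N}\longrightarrow s\in[0,\infty].
\]
Then
\[
 \pi_{m,N}(\mathcal F_\infty)\longrightarrow\beta_\alpha(s).
\]
If $s=0$, there are finitely supported distributions $F^{(N)}$ and numbers $\eta_N,\gamma_N$ such that $\TV(\Pp^{N,F^{(N)}}_{0,0},\Pp^\infty_{\eta_N,\gamma_N})\to0$.
\end{theorem}

\begin{theorem}[A fixed number of classes]
\label{thm:K}
Fix $K\ge1$, and let $m,N\to\infty$ with $m\le N$.
\begin{enumerate}
\item If $m/N^{4K/(4K+1)}\to0$, then $\pi_{m,N}(\mathcal F_K)\to\alpha$. Indeed $\TV(\Pp^{N,F_K}_{0,0},\Pp^\infty_{\eta_N,\gamma_N})\to0$ for suitable $\eta_N,\gamma_N$, where the distribution $F_K$ of \eqref{eq:FK} does not depend on $N$.
\item If $m/N^{4K/(4K+1)}\to\infty$, then $\pi_{m,N}(\mathcal F_K)\to1$.
\end{enumerate}
\end{theorem}

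The case $K=1$ recovers the exponent $4/5$. In both merging statements the true effort is constant. The loss comes from having to allow for a drift, whether or not one is present.

\subsection{A feasible test}
\label{sec:test}

For $(a,b)\in\R^2$, define residuals and scores by
\[
 r_j(a,b)=mX_je^{-a-bt_j},\qquad
 Z_k(a,b)=\frac1{\sqrt m}\sum_{j<m}\psi_k(t_j)\{r_j(a,b)-1\}.
\]
Let $c_{\rm E}$ be Euler's constant, so that $\Ee\log E=-c_{\rm E}$ for $E\sim\Exp(1)$. Given $M>0$, call $(a,b)$ \emph{admissible} if
\begin{equation}
 \max_{i\le m}\Bigl|\sum_{j<i}\{\log r_j(a,b)+c_{\rm E}\}\Bigr|\le M\sqrt m,
 \qquad
 \max_{i\le m}\Bigl|\sum_{j<i}\{r_j(a,b)-1\}\Bigr|\le M\sqrt m .
\label{eq:admissible}
\end{equation}
Let $\mathcal A$ be the event that an admissible pair exists. The \emph{screening test} rejects on $\mathcal A^c$. The \emph{full test}, with parameters $n$ and $c$, accepts the limiting model if and only if some admissible pair satisfies
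\begin{equation}
 \sum_{k\le n}\omega_kZ_k(a,b)^2\le c .
\label{eq:fulltest}
\end{equation}
Both tests are invariant, and their acceptance regions are $\sigma$-compact, hence measurable.

Under $\Pp^\infty_{\eta,\gamma}$, the pair $(\log m-\eta,-\gamma)$ gives iid $\Exp(1)$ residuals. By Kolmogorov's inequality it fails to be admissible with probability at most $(1+\pi^2/6)/M^2<3/M^2$. Its scores converge to independent standard normal variables.

\section{Least favourable populations: an exact construction}
\label{sec:construction}

Let $x_1,\ldots,x_K$ be the zeros of the Laguerre polynomial $L_K$, and let $p_1,\ldots,p_K>0$ be the Gauss--Laguerre weights. Thus $\sum_ip_iP(x_i)=\int_0^\infty P(x)e^{-x}dx$ for every polynomial $P$ of degree below $2K$.

\begin{lemma}[Mass and accuracy of the quadrature]
\label{lem:quad}
Let $H_K=\sum_{k\le K}1/k$. For all $K\ge1$ and $t\ge0$,
\[
 \sum_i\frac{p_i}{x_i}=H_K,
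 \qquad
 \Bigl|\sum_ip_ie^{-x_it}-\frac1{1+t}\Bigr|\le2\Bigl(\frac t{1+t}\Bigr)^{2K}.
\]
\end{lemma}

\begin{proof}
The polynomial $\{1-L_K(x)\}/x$ equals $1/x$ at the nodes. Its integral against $e^{-x}$ is $\sum_{k=1}^K(-1)^{k-1}\binom Kk/k=H_K$, which proves the identity.

With $y=t/(1+t)$, the generating function of the Laguerre polynomials gives $e^{-xt}=(1-y)\sum_{n\ge0}y^nL_n(x)$. Apply the quadrature rule term by term. The term $n=0$ gives $1/(1+t)$, and the terms $0<n<2K$ vanish. For the rest, use $|L_n(x)|\le e^{x/2}$ for $x\ge0$ \citep[(7.21.3)]{szego1975}. The Hermite interpolant of $e^{x/2}$ with double nodes $x_i$ lies below $e^{x/2}$, so
\[
 \sum_ip_ie^{x_i/2}\le\int_0^\infty e^{-x/2}dx=2 .
\]
The remaining terms therefore total at most $2y^{2K}$ in absolute value.
\end{proof}

Define the probability distribution
\begin{equation}
 F_K=\frac1{H_K}\sum_{i=1}^K\frac{p_i}{x_i}\,\delta_{x_i}.
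\label{eq:FK}
\end{equation}
Here $F_1$ is a point mass and $F_2$ is the example of Section~\ref{sec:motivation}. Let $\Pp^{\log}_\theta$ be the law of the first $m$ gaps of the logarithmic Poisson process, whose intensity is $\theta/(1+t)$.

\begin{proposition}[Imitation of the logarithmic process]
\label{prop:imitate}
Put $\theta=N/H_K$ and $\kappa=m/\theta$. Then $\TV(\Pp^{N,F_K}_{0,0},\Pp^{\log}_\theta)$ is at most \eqref{eq:window} with
\[
 \delta=2e^{2\kappa}(1-e^{-2\kappa})^{2K}.
\]
\end{proposition}

\begin{proof}
We have $NG_{F_K}'(t)=\theta\sum_ip_ie^{-x_it}$. Apply Lemmas~\ref{lem:window} and~\ref{lem:quad} with $\lambda(t)=\theta/(1+t)$ and $\tau=e^{2\kappa}-1$.
\end{proof}

The error decays geometrically in $K$, while the number of units $N=\theta H_K$ grows only like $\log K$. This is the origin of the iterated logarithm.

The next identity describes exactly how the logarithmic process differs from \eqref{eq:null}. It is a form of the stick-breaking property of the gamma process \citep{perman1992}, and we verify it directly.

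\begin{proposition}[Exact random-walk representation]
\label{prop:walk}
Let $\lambda_0\sim\mathrm{Gamma}(\theta,1)$, and let $S'_j$ be an independent random walk with $S'_0=0$ and $\Exp(1)$ steps. Put $\lambda_j=\lambda_0e^{-S'_j/\theta}$. If $X_j\sim\Exp(\lambda_j)$ are conditionally independent, then $(X_0,\ldots,X_{m-1})$ has law $\Pp^{\log}_\theta$.
\end{proposition}

\begin{proof}
Given $\lambda_{j-1}$, the density of $\lambda_j$ is $\theta\lambda_j^{\theta-1}\lambda_{j-1}^{-\theta}$ on $(0,\lambda_{j-1})$. The joint density of the rates and the gaps is therefore
\[
 \frac{\theta^{m-1}}{\Gamma(\theta)}\,\lambda_{m-1}^\theta\exp\Bigl(-\lambda_0-\sum_{j<m}\lambda_jX_j\Bigr),
 \qquad\lambda_0>\cdots>\lambda_{m-1}>0 .
\]
Substitute $\lambda_j=v_{j+1}+\cdots+v_m$ and $T_i=X_0+\cdots+X_{i-1}$. The exponent becomes $-\sum_iv_i(1+T_i)$. Integration over $v\in(0,\infty)^m$ gives $\theta^m(1+T_m)^{-\theta}\prod_{i\le m}(1+T_i)^{-1}$, which is the density of the first $m$ Poisson points.
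\end{proof}

Two exponential laws whose log means differ by $d$ have Hellinger affinity $1/\cosh(d/2)\ge e^{-d^2/8}$. Hence two vectors of independent exponentials whose log means differ by $d_0,\ldots,d_{m-1}$ satisfy
\begin{equation}
 \TV\le\tfrac12\Bigl(\sum_jd_j^2\Bigr)^{1/2}.
\label{eq:hellinger}
\end{equation}
Apply this conditionally on the rates, with $d_j=\log(\lambda_0/\theta)-(S_j'-j)/\theta$. If $\kappa=m/\theta\to0$, then $\sum_jd_j^2=O_\Pp(\kappa+\kappa^2)$, and so
\begin{equation}
 \TV(\Pp^{\log}_\theta,\Pp^\infty_{\log\theta,-\kappa})\longrightarrow0 .
\label{eq:logmerge}
\end{equation}

\section{Why no population does better}
\label{sec:rigidity}

\subsection{Reduction to a normalized curve}

Let $\mathcal B$ be the class of functions
\[
 \Lambda(t)=\int(1-e^{-wt})\,\nu(dw),\qquad\Lambda(1)=1,
\]
where $\nu$ is a finite measure on $(0,\infty)$. Write $R(\Lambda)$ for the total mass of $\nu$. The inverse $Q$ of $\Lambda$ is a convex increasing bijection of $[0,1]$.

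Let $E_0,E_1,\ldots$ be iid $\Exp(1)$, and put $S_j=E_0+\cdots+E_{j-1}$ and $\xi_j=S_j/S_m$. Then $\xi_1<\cdots<\xi_{m-1}$ are uniform order statistics. Let $\Pp_\Lambda$ be the law of
\begin{equation}
 X_j=Q(\xi_{j+1})-Q(\xi_j),\qquad j=0,\ldots,m-1 .
\label{eq:PLambda}
\end{equation}

Under $\Pp^{N,F}_{0,0}$ and conditionally on $T_m$, the vector $X/T_m$ has law $\Pp_\Lambda$ with $\Lambda(t)=G_F(tT_m)/G_F(T_m)$. The corresponding $\nu$ is a rescaled copy of $F$, and $R(\Lambda)=1/G_F(T_m)$. Whatever $F$ is, $G_F(T_m)\sim\mathrm{Beta}(m,N-m+1)$. Hence $R(\Lambda)\le R_N:=(1+m^{-1/4})N/m$ with probability tending to one. Every invariant test therefore satisfies
\begin{equation}
 \sup_{F,\eta,\gamma}\Pp^{N,F}_{\eta,\gamma}(\text{accept})
 \le\sup_{\Lambda\in\mathcal B:\ R(\Lambda)\le R_N}\Pp_\Lambda(\text{accept})+o(1).
\label{eq:reduction}
\end{equation}
If $F$ is restricted to $\mathcal F_K$, then $\nu$ may be restricted to measures on at most $K$ points.

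\subsection{Rigidity and the cost of imitation}

The normalized logarithmic curve and its inverse are
\[
 \Lambda^*_\kappa(t)=\frac{\log\{1+(e^\kappa-1)t\}}\kappa,
 \qquad
 Q^*_\kappa(u)=\frac{e^{\kappa u}-1}{e^\kappa-1},
\]
both read as the identity at $\kappa=0$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$. The next proposition says that a curve which can pass the screen is nearly logarithmic, and that its parameter $\kappa$ is bounded.

\begin{proposition}[Rigidity]
\label{prop:rigid}
Fix $M$ and $n$. Let $\Lambda_m\in\mathcal B$ satisfy $\Pp_{\Lambda_m}(\mathcal A)\ge p>0$ along a sequence $m\to\infty$. Then the following hold along that sequence.
\begin{enumerate}
\item There is a bounded sequence $\kappa_m\ge0$ with $\|\Lambda_m-\Lambda^*_{\kappa_m}\|_\infty=O(m^{-1/2})$.
\item Along any subsequence on which $\kappa_m\to\kappa$, there are random vectors $Z^0\in\R^n$ and bounded deterministic vectors $\mu_m$ such that
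\[
 Z^0-\mu_m\Longrightarrow\mathcal N\{0,\diag(1+\kappa^2/z_k^2)_{k\le n}\},
\]
and the supremum of $\max_{k\le n}|Z_k(a,b)-Z_k^0|$ over admissible pairs tends to zero in probability. The supremum is taken to be zero on $\mathcal A^c$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rigid}. It remains to bound the number of units needed to be nearly logarithmic.

\begin{lemma}[Cost of imitation]
\label{lem:cost}
Let $\Lambda\in\mathcal B$, $\kappa\ge0$ and $\varepsilon=\|\Lambda-\Lambda^*_\kappa\|_\infty$.
\begin{enumerate}
\item $R(\Lambda)\ge1/(\kappa+8\varepsilon)$.
\item If $\kappa>0$, then for every integer $d\ge8$,
\[
 R(\Lambda)\ge\frac1\kappa\Bigl(1-\frac2{\log d}\Bigr)\Bigl(\log\frac{d\kappa}{\log d}-1\Bigr)-6^d\varepsilon .
\]
\item If $\nu$ is supported on at most $K$ points and $\kappa\le\bar\kappa$, then $\kappa^{2K}\le C\varepsilon$, where $C$ depends only on $K$ and $\bar\kappa$.
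\end{enumerate}
\end{lemma}

\begin{proof}
1. The Cauchy--Schwarz inequality gives
\[
 \Lambda(\tfrac12)^2\le R(\Lambda)\int(1-e^{-w/2})^2\nu(dw)=R(\Lambda)\{2\Lambda(\tfrac12)-1\}.
\]
By concavity $\Lambda(\frac12)\ge\frac12$. Also $2\Lambda^*_\kappa(\frac12)-1=(2/\kappa)\log\cosh(\kappa/2)\le\kappa/4$. Hence $\frac14\le R(\Lambda)(\kappa/4+2\varepsilon)$.

For the other two parts we may take $\kappa>0$. Put $\sigma=e^\kappa-1\ge\kappa$. By Frullani's integral,
\[
 \Lambda_\kappa^*(t)=\int(1-e^{-wt})\,\nu^*(dw),\qquad\nu^*(dw)=\frac{e^{-w/\sigma}}{\kappa w}\,dw .
\]
Let $P(y)=\sum_kc_ky^k$ have degree at most $1/h$. Since $P(1)-P(y)=\sum_kc_k(1-y^k)$,
\begin{equation}
 \Bigl|\int\{P(1)-P(e^{-hw})\}\,(\nu-\nu^*)(dw)\Bigr|\le\varepsilon\sum_k|c_k| .
\label{eq:dual}
\end{equation}
If all zeros of $P$ lie in $[0,1]$, its coefficients alternate in sign and $\sum_k|c_k|=|P(-1)|$.

2. Take $h=1/d$ and the Fej\'er polynomial
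\[
 P(y)=\frac{1-\mathsf T_d(2y-1)}{2d^2(1-y)},
 \qquad\text{so that}\qquad
 P(\cos^2\vartheta)=\frac{\sin^2d\vartheta}{d^2\sin^2\vartheta},
\]
where $\mathsf T_d$ is the Chebyshev polynomial. Its zeros lie in $[0,1]$, $P(1)=1$ and $|P(-1)|\le6^d$. On $[0,1]$ we have $0\le P(y)\le\min[1,1/\{d^2(1-y)\}]$. By \eqref{eq:dual},
\[
 R(\Lambda)\ge\int\{1-P(e^{-w/d})\}\,\nu(dw)\ge\int\{1-P(e^{-w/d})\}\,\nu^*(dw)-6^d\varepsilon .
\]
For $w\ge w_0=(\log d)/d$ we have $1-e^{-w/d}\ge(\log d)/(2d^2)$, so the integrand is at least $1-2/\log d$. It is nonnegative elsewhere. Finally $\kappa\nu^*[w_0,\infty)\ge\log(\sigma/w_0)-1$, because $\int_x^\infty e^{-v}dv/v\ge\log(1/x)-1$ for all $x>0$.

3. Take $h=1/(2K+1)$. Choose a monic polynomial $P_0$ of degree $K$, with all zeros in $[0,1]$, that vanishes at $e^{-hw}$ for every atom $w$ of $\nu$. Applying \eqref{eq:dual} to $(1-y)P_0(y)^2$ gives
\[
 \int P_0(e^{-hw})^2(1-e^{-hw})\,\nu^*(dw)\le2^{2K+1}\varepsilon .
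\]
Below, $c>0$ depends only on $K$ and $\bar\kappa$. On $[\sigma,2\sigma]$ the measure $(1-e^{-hw})\nu^*(dw)$ has density at least $c/\sigma$. The map $w\mapsto e^{-hw}$ is $1$-Lipschitz and carries this interval onto an interval $I$ of length at least $c\sigma$. By scaling, every monic polynomial of degree $K$ satisfies $\int_IP_0^2\ge c|I|^{2K+1}$. The left side is therefore at least $c\sigma^{2K}\ge c\kappa^{2K}$.
\end{proof}

When $\varepsilon\asymp m^{-1/2}$, part~2 can be used with $d\asymp\log m$. Its leading term $\kappa^{-1}\log d$ agrees to first order with the ratio $N/m=H_K/\kappa$ of the construction. This agreement gives the sharp constant in Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:discussion}

The two exponents of \citep{berchenko2026} have different standing. The $N^{2/3}$ guarantee holds for every rate distribution, because heterogeneity can only steepen the decline of the failure rate. The $N^{4/5}$ guarantee rests on a curvature that heterogeneity can remove. Once the slope is assigned to a nuisance parameter, each further class of units can cancel two more Taylor coefficients.

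The critical experiment changes as well. In the independent-observation theory of \citep{berchenko2026}, every contact order leads to the same Gaussian shift. Here the least favourable mean curve carries no usable signal, and the power comes from the random walk of Proposition~\ref{prop:walk}. This is why the optimal statistic is quadratic in the scores. For design, the conclusion is that recording the effort, so that $\gamma$ is known, lowers the worst-case requirement from $N/\log\log N$ failures to $N^{2/3}$.

Our null hypothesis is the inexhaustible source \eqref{eq:null}. Rejecting it does not rule out an infinite heterogeneous population, as Proposition~\ref{prop:imitate} itself shows. The results are also asymptotic. Since $\log\log N<3$ for $N\le10^8$, we do not propose \eqref{eq:beta} as a numerical approximation.

The impossibility statements extend at once in two directions. They hold for any larger space of nuisance trends, since both hypotheses then grow. They also hold for the worst case over deterministic lists of $N$ rates, since \eqref{eq:alt} is a mixture of such models. We have not proved matching detection results in either setting.

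\appendix

\section{Proof of Proposition~\ref{prop:rigid}}
\label{app:rigid}

Use the representation \eqref{eq:PLambda}, and write $Q=\Lambda_m^{-1}$. The function $g=\log Q'$ is nondecreasing, with $g(0)=-\infty$ allowed. Put
\begin{equation}
 y_j=\log\frac{X_j}{\xi_{j+1}-\xi_j},\qquad\text{so that}\qquad g(\xi_j)\le y_j\le g(\xi_{j+1}).
\label{eq:yj}
\end{equation}
For $D>0$, let $\mathcal E_D$ be the event
\[
 \max_{i\le m}\Bigl|\sum_{j<i}(\log E_j+c_{\rm E})\Bigr|\le D\sqrt m,
 \qquad
 \max_{j\le m}|\xi_j-t_j|\le D/\sqrt m .
\]
By Donsker's theorem, $\limsup_m\Pp(\mathcal E_D^c)\to0$ as $D\to\infty$. Fix any $D$ so large that $\Pp(\mathcal A\cap\mathcal E_D)\ge p/2$ for all large $m$. Constants below may depend on $D$, $M$ and the sequence $\Lambda_m$, but not on $m$, the sample point or the admissible pair.

\paragraph{Step 1: admissible slopes are bounded.}
We have $\log r_j(a,b)=\log E_j+y_j-a'-bt_j$, where $a'=a+\log(S_m/m)$. On $\mathcal E_D$, every admissible pair therefore satisfies
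\begin{equation}
 \max_{i\le m}\Bigl|\sum_{j<i}(y_j-a'-bt_j)\Bigr|\le(M+D)\sqrt m .
\label{eq:ycusum}
\end{equation}
Let $u\in[0.3,0.7]$ and let $m$ be large. By \eqref{eq:yj}, $y_j\le g(u)$ when $t_j\in[u-0.02,u-0.01]$, and $y_j\ge g(u)$ when $t_j\in[u+0.01,u+0.02]$. Averaging over these two blocks and using \eqref{eq:ycusum} gives
\[
 |g(u)-a'-bu|\le0.02|b|+1 .
\]
Define the deterministic numbers $d_m=g(0.6)-g(0.4)$ and $d_m'=g(0.7)-g(0.3)$. The last display gives $0.16|b|\le d_m+2$ and $d'_m\le0.44|b|+2$. Hence
\begin{equation}
 |b|\le7(d_m+2),\qquad d_m'\le3d_m+8 .
\label{eq:dm}
\end{equation}
The second inequality is deterministic, and it holds because $\mathcal A\cap\mathcal E_D$ is nonempty.

We claim that $d_m$ is bounded. Otherwise $d_m\to\infty$ along a subsequence, on which eventually $d_m'\le4d_m$. Let $l=\lfloor m/3\rfloor$. A second difference of block sums removes an affine trend, so on $\mathcal A\cap\mathcal E_D$ the bound \eqref{eq:ycusum} implies
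\begin{equation}
 \Bigl|\sum_{0\le j<l}y_j-2\sum_{l\le j<2l}y_j+\sum_{2l\le j<3l}y_j\Bigr|\le7(M+D)\sqrt m .
\label{eq:seconddiff}
\end{equation}
Condition on all $\xi_j$ with $j\le l$ or $j\ge2l$. This fixes the first and third sums. We need only consider $\xi_l\in[0.3,0.35]$ and $\xi_{2l}\in[0.65,0.7]$, since $\mathcal E_D$ implies these for large $m$. By \eqref{eq:yj}, the middle sum lies in
\[
 \Sigma+[g(\xi_l),g(\xi_{2l})],\qquad\text{where}\quad\Sigma=\sum_{l<j<2l}g(\xi_j).
\]
Thus \eqref{eq:seconddiff} confines $\Sigma$ to a conditionally fixed interval of length at most $7(M+D)\sqrt m+4d_m$.

Conditionally, $\Sigma$ is a sum of $l-1$ iid copies of $g(U)$, with $U$ uniform on $(\xi_l,\xi_{2l})$. The range of $g(U)$ has length at most $4d_m$. Each of the events $U\le0.4$ and $U\ge0.6$ has probability at least $1/8$, so the variance of $g(U)$ is at least $d_m^2/64$. Its standardized third absolute moment is therefore at most $32$. The Berry--Esseen theorem now gives
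\[
 \Pp(\mathcal A\cap\mathcal E_D)=O(d_m^{-1}+m^{-1/2})\longrightarrow0,
\]
a contradiction. So $d_m$ is bounded, and by \eqref{eq:dm} all admissible slopes on $\mathcal E_D$ are uniformly bounded.

\paragraph{Step 2: the curve is nearly logarithmic.}
Work on $\mathcal E_D$ with an admissible pair. Since $b$ is bounded, summation by parts and the second condition in \eqref{eq:admissible} give, uniformly in $i\le m$,
\[
 Q(\xi_i)=\frac{e^a}m\sum_{j<i}e^{bt_j}r_j(a,b)=e^a\Bigl\{\int_0^{t_i}e^{bu}du+O(m^{-1/2})\Bigr\}.
\]
Taking $i=m$ shows that $a=a^*(b)+O(m^{-1/2})$, where $a^*(b)=-\log\int_0^1e^{bu}du$. Hence $Q(\xi_i)=Q_b^*(\xi_i)+O(m^{-1/2})$. The mesh of the $\xi_i$ is $O(m^{-1/2})$ and $Q$ is monotone, so $\|Q-Q_b^*\|_\infty=O(m^{-1/2})$.

Define $\kappa_m$ by $Q(\frac12)=1/(1+e^{\kappa_m/2})$. It is deterministic and does not depend on $D$, and it is nonnegative by convexity. Since $Q_b^*(\frac12)=1/(1+e^{b/2})$, every admissible pair on $\mathcal E_D$ satisfies
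\begin{equation}
 |b-\kappa_m|+|a-a^*(\kappa_m)|=O(m^{-1/2}).
\label{eq:local}
\end{equation}
Because $\mathcal A\cap\mathcal E_D$ is nonempty, $\kappa_m$ is bounded and
\begin{equation}
 \|Q-Q^*_{\kappa_m}\|_\infty=O(m^{-1/2}).
\label{eq:Qclose}
\end{equation}
The functions $\Lambda^*_{\kappa_m}$ are uniformly Lipschitz, so the same bound holds for the inverses. This proves part~1.

\paragraph{Step 3: the scores do not depend on the admissible pair.}
Let $Z_k^0=Z_k\{a^*(\kappa_m),\kappa_m\}$. For an admissible pair on $\mathcal E_D$, put $\ell(u)=a-a^*(\kappa_m)+(b-\kappa_m)u$ and $v=\psi_k(e^\ell-1)$. Then
\[
 Z_k^0-Z_k(a,b)=\frac1{\sqrt m}\sum_jv(t_j)+\frac1{\sqrt m}\sum_jv(t_j)\{r_j(a,b)-1\}.
\]
By \eqref{eq:local}, $v$ and $v'$ are $O(m^{-1/2})$. Since $\int\psi_k\ell=0$, also $\int v=O(m^{-1})$. The first term is therefore $O(m^{-1/2})$. So is the second, by summation by parts and \eqref{eq:admissible}. As $D$ can be taken arbitrarily large, the uniform approximation in part~2 follows.

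\paragraph{Step 4: the limit of the scores.}
Suppose $\kappa_m\to\kappa$. Let $q_m=(Q^*_{\kappa_m})'$, so that $q_m(u)=\exp\{a^*(\kappa_m)+\kappa_mu\}$, and let $f=\psi_k/q_m$. Then
\[
 Z_k^0=\sqrt m\sum_{j<m}f(t_j)\{Q(\xi_{j+1})-Q(\xi_j)\}-\frac1{\sqrt m}\sum_{j<m}\psi_k(t_j).
\]
Let $\mu_{m,k}$ be the same expression with each $\xi_j$ replaced by $t_j$. With $Q^*_{\kappa_m}$ in place of $Q$, it would be $O(m^{-1/2})$. Summation by parts and \eqref{eq:Qclose} therefore show that $\mu_{m,k}$ is bounded. Since $\xi_0=t_0$ and $\xi_m=t_m$,
\begin{equation}
 Z_k^0-\mu_{m,k}=-\sum_{j=1}^{m-1}\{f(t_j)-f(t_{j-1})\}\,\sqrt m\,\{Q(\xi_j)-Q(t_j)\}.
\label{eq:byparts}
\end{equation}

By convexity and \eqref{eq:Qclose}, $Q'\to(Q_\kappa^*)'$ locally uniformly on $(0,1)$. Likewise $\Lambda_m'\to(\Lambda^*_\kappa)'$ there. The Laplace transform $\Lambda_m'$ is log-convex, so
\[
 \sup_{(0,1]}Q'=\frac1{\Lambda_m'(1)}\le\frac{\Lambda_m'(1/3)}{\Lambda_m'(2/3)^2}=O(1).
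\]
The process $\sqrt m(\xi_{\lfloor mu\rfloor}-u)$ converges weakly to a Brownian bridge $B^\circ$, and $f'q_m=\psi_k'-\kappa_m\psi_k$. Apply the mean value theorem in \eqref{eq:byparts}, using the bound on $Q'$ near the endpoints. This gives, jointly in $k\le n$,
\[
 Z_k^0-\mu_{m,k}\Longrightarrow-\int_0^1(\psi_k'-\kappa\psi_k)B^\circ\,du=\int_0^1(\psi_k-\kappa\Psi_k)\,dB^\circ .
\]
By Lemma~\ref{lem:basis} the last integrands have mean zero. The covariance of coordinates $k$ and $l$ is thus
\[
 \int\psi_k\psi_l-\kappa\int(\Psi_k\Psi_l)'+\kappa^2\int\Psi_k\Psi_l=(1+\kappa^2/z_k^2)\,\mathbf 1\{k=l\}.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{No test exceeds $\beta_\alpha(s)$.}
There is nothing to prove if $s=\infty$. For $s<\infty$, take $F^{(N)}=F_K$ with $K=\lceil\log N\log\log N\rceil$. Put $\theta=N/H_K$ and $\kappa=m/\theta$. Since $H_K\sim\log\log N$, we have $\kappa\to s$. In Proposition~\ref{prop:imitate}, $\delta$ then decays faster than any power of $N$. As $m/N\to0$,
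\begin{equation}
 \TV(\Pp^{N,F^{(N)}}_{0,0},\Pp^{\log}_\theta)\longrightarrow0 .
\label{eq:tolog}
\end{equation}
If $s=0$, then \eqref{eq:tolog} and \eqref{eq:logmerge} prove the merging statement, and hence $\pi_{m,N}(\mathcal F_\infty)\to\alpha$.

Now let $0<s<\infty$. The group $\R^2$ acts on $\log X$ by translations, and all the laws involved have Lebesgue densities. By the Hunt--Stein theorem \citep[Section~8.5]{lehmann2005}, for every level-$\alpha$ test $\varphi$ there is an invariant level-$\alpha$ test whose power under $\Pp^{N,F^{(N)}}_{0,0}$ is at least $\inf_{\eta,\gamma}\Ee^{N,F^{(N)}}_{\eta,\gamma}\varphi$. In view of \eqref{eq:tolog}, it suffices to show that invariant level-$\alpha$ tests $\varphi_m$ satisfy $\limsup\Ee^{\log}_\theta\varphi_m\le\beta_\alpha(s)$. Pass to a subsequence on which this upper limit is attained, and fix $n$.

For $h\in\R^n$, let $\varpi_m(h)$ be the power of $\varphi_m$ when the $X_j$ are independent exponentials with log means $m^{-1/2}\sum_{k\le n}h_k\psi_k(t_j)$. Under $h=0$, the log likelihood ratio is
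\[
 \sum_{k\le n}h_k\,\frac1{\sqrt m}\sum_j\psi_k(t_j)(X_j-1)-\frac{|h|^2}2+o_\Pp(1),
\]
so these experiments converge to $\{\mathcal N(h,I_n):h\in\R^n\}$. By \eqref{eq:hellinger} the $\varpi_m$ are uniformly Lipschitz. Along a further subsequence they therefore converge locally uniformly to a function $\varpi$, with $\varpi(0)\le\alpha$. A pointwise limit of power functions is the power function of a test in the limit experiment \citep[Theorem~15.1]{vdvaart1998}. The Neyman--Pearson lemma then gives
\begin{equation}
 \int\varpi(h)\,d\mathcal N\{0,\diag(s^2/z_k^2)_{k\le n}\}(h)\le\beta_{\alpha,n}(s).
\label{eq:NP}
\end{equation}

By Proposition~\ref{prop:walk}, under $\Pp_\theta^{\log}$ the $X_j$ are conditionally independent exponentials with log means
\[
 -\log\lambda_0+\kappa t_j+\frac\kappa{\sqrt m}Y_m(t_j),
 \qquad
 Y_m(u)=\frac{S'_{\lfloor mu\rfloor}-\lfloor mu\rfloor}{\sqrt m}.
\]
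The process $Y_m$ converges weakly to a Brownian motion $B$. By Lemma~\ref{lem:basis}, the coefficients $\int B\psi_k=-\int\Psi_k\,dB$ are independent $\mathcal N(0,z_k^{-2})$ variables.

Let $\Pi_n$ be the $L^2$ projection onto $\operatorname{span}\{1,u,\psi_1,\ldots,\psi_n\}$, and replace $Y_m$ by $\Pi_nY_m$ in the log means. By \eqref{eq:hellinger}, applied conditionally, the upper limit of the resulting change in power is at most
\[
 \frac s2\,\Ee\|B-\Pi_nB\|_2\le\frac s2\Bigl(\sum_{k>n}z_k^{-2}\Bigr)^{1/2}.
\]
After the replacement, invariance allows us to drop the affine part of the log means. The power is then $\Ee\,\varpi_m\{(\kappa\int Y_m\psi_k)_{k\le n}\}$, which converges to the left side of \eqref{eq:NP}. Hence
\[
 \limsup\Ee^{\log}_\theta\varphi_m\le\beta_{\alpha,n}(s)+\frac s2\Bigl(\sum_{k>n}z_k^{-2}\Bigr)^{1/2},
\]
and we let $n\to\infty$.

\paragraph{The value $\beta_\alpha(s)$ is attained.}
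This is trivial for $s=0$. Let $0<s<\infty$. Fix $n$ and $\alpha'\in(0,\alpha)$, and choose $M$ with $3/M^2<\alpha-\alpha'$. Let $c$ be the $(1-\alpha')$ quantile of $\sum_{k\le n}\omega_k\zeta_k^2$. By the last paragraph of Section~\ref{sec:test}, the full test has level $\alpha$ for all large $m$.

By \eqref{eq:reduction}, it suffices to consider a subsequence and curves $\Lambda_m\in\mathcal B$ with
\[
 R(\Lambda_m)\le R_N\sim\frac{\log\log m}s,\qquad\Pp_{\Lambda_m}(\text{accept})\longrightarrow p>0,
\]
and to show that $p\le1-\beta_{\alpha',n}(s)$. Here we used $\log\log m\sim\log\log N$. Acceptance implies $\mathcal A$, so Proposition~\ref{prop:rigid} applies. Pass to a further subsequence on which $\kappa_m\to\kappa_\infty$ and $\mu_m\to\mu_\infty$.

Part~1 of Lemma~\ref{lem:cost}, with $\varepsilon=O(m^{-1/2})$, gives $\kappa_m\ge s/(2\log\log m)$ for large $m$. Now use part~2 with $d=\lfloor(\log m)/4\rfloor$. Then $6^d\le m^{0.45}$, so $6^d\varepsilon\to0$. Moreover $\log(d\kappa_m/\log d)\sim\log\log m$. Consequently
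\[
 \kappa_mR_N\ge\{1-o(1)\}\log\log m,\qquad\text{and so}\qquad\kappa_\infty\ge s .
\]

Let $\mathcal C=\{x\in\R^n:\sum_k\omega_kx_k^2\le c\}$. Part~2 of Proposition~\ref{prop:rigid} gives the first inequality in
\[
 p\le\mathcal N\{\mu_\infty,\diag(1+\kappa_\infty^2/z_k^2)\}(\mathcal C)
 \le\mathcal N\{0,\diag(1+s^2/z_k^2)\}(\mathcal C)=1-\beta_{\alpha',n}(s).
\]
The second is Anderson's inequality \citep{anderson1955}: adding an independent vector to a centred Gaussian vector cannot raise the probability of a symmetric convex set. Thus $\liminf\pi_{m,N}(\mathcal F_\infty)\ge\beta_{\alpha',n}(s)$. Let $\alpha'\uparrow\alpha$ and then $n\to\infty$.

Finally, let $s=\infty$. For any $s'\in(0,\infty)$, monotonicity in $m$ and the preceding argument with $n=1$ give
\[
 \liminf\pi_{m,N}(\mathcal F_\infty)\ge\beta_{\alpha,1}(s')=\Pp\{(1+s'^2/z_1^2)\zeta_1^2>\chi^2_{1,1-\alpha}\}.
\]
The right side tends to one as $s'\to\infty$.\qed

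\section{Proof of Theorem~\ref{thm:K}}

For part~1, put $\theta=N/H_K$, so that $\kappa=mH_K/N\to0$. In Proposition~\ref{prop:imitate} we have $\delta=O(\kappa^{2K})$, and so
\[
 m\delta^2=O(m^{4K+1}/N^{4K})\longrightarrow0 .
\]
Hence \eqref{eq:window} tends to zero. Together with \eqref{eq:logmerge}, this proves the merging statement with $(\eta_N,\gamma_N)=(\log\theta,-\kappa)$, and therefore $\pi_{m,N}(\mathcal F_K)\to\alpha$.

For part~2, use the screening test with $M=\sqrt{3/\alpha}$, which has level $\alpha$ for every $m$. Suppose that its worst-case power over $\mathcal F_K$ does not tend to one. By \eqref{eq:reduction}, along a subsequence there are curves $\Lambda_m\in\mathcal B$ with at most $K$ atoms such that $R(\Lambda_m)\le2N/m$ and $\Pp_{\Lambda_m}(\mathcal A)$ is bounded away from zero.

Proposition~\ref{prop:rigid} and part~3 of Lemma~\ref{lem:cost} give $\kappa_m=O(m^{-1/(4K)})$. Part~1 of that lemma then gives
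\[
 \frac m{2N}\le\kappa_m+O(m^{-1/2})=O(m^{-1/(4K)}).
\]
Thus $m=O(N^{4K/(4K+1)})$ along the subsequence, contrary to the hypothesis.\qed

\end{document}
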